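# A Clark–Scarf Recursion for Coherent Risk Measures, with a Guarantee Independent of the Number of Stages and the Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stationary serial inventory system of Clark and Scarf, with linear holding and backorder costs, when expected cost is replaced by a nested coherent risk measure and performance is averaged over the long run. Echelon basestock policies are then no longer optimal in general. Substituting the risk measure into the Clark–Scarf recursion can lose a factor proportional to the number of stages. We give a corrected recursion, which is still one-dimensional and is exact in the risk-neutral case. If the backorder penalty is at least the holding cost of the finished good, its echelon basestock policy costs at most 95 times the optimum over all adaptive policies. The factor tends to 4 as the ratio of penalty to holding cost grows. These bounds hold for any number of stages, any lead times, and any coherent risk measure whose set of demand distributions is weakly compact and uniformly integrable. They extend to assembly systems and, with the factor increased by 4, to a setup cost at the outside supplier. No such bound holds for parallel locations with separate penalties.

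**Key words:** multi-echelon inventory models, coherent risk measures, echelon basestock policies, conditional-value-at-risk, dynamic programming, performance guarantees

## 1 Introduction

Stochastic inventory theory rests on two structural results. At a single location, basestock and $(s,S)$ policies are optimal. In serial and assembly systems, echelon basestock policies are optimal and can be computed one stage at a time [6, 9, 11, 19]. Both results were proved for expected cost under a known demand distribution. Ahmed, Çakmak and Shapiro [1] showed that the first survives, for zero lead time, when expectations are replaced by nested coherent risk measures. Related structural results for risk-averse and min-max models also concern a single location [7, 8, 15, 22, 23]. For supply chains, robust optimization has provided tractable formulations and policy classes when demand ranges over an uncertainty set [3, 4, 5]. Constant-factor guarantees against all adaptive policies are known for expected cost [13, 16]. This paper asks what remains of the second result under the criterion of [1]. We know of no earlier performance guarantee for that problem.

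A risk measure $\rho$ is *coherent* if it is convex, monotone, translation equivariant and positively homogeneous [2]. We apply it to functions of a one-period demand $D\ge 0$ and work with its dual form

$$\rho[f(D)]=\max_{F\in\mathcal A}\mathbb E_F[f(D)]. \tag{1.1}$$

Throughout, $\mathcal A$ is a nonempty, convex, weakly compact and uniformly integrable set of distributions on $\mathbb R_+$. This covers every real-valued coherent risk measure on $L_p$, $1\le p<\infty$, with $D\in L_p$ (cf. [20]), including conditional-value-at-risk and mean-semideviation. It also covers min-max models that specify a mean and an upper bound on the variance.

Our main result, Theorem 1, concerns stationary serial systems with linear costs under the long-run average criterion. It gives an explicit echelon basestock policy whose cost is within a factor $c(\kappa)$ of optimal. Here $\kappa$ is the finished-good holding cost divided by the backorder penalty, and the factor depends on nothing else. It is at most 95 for $\kappa\le1$ and at most $4+O(\kappa^{1/4})$ as $\kappa\to0$. We do not claim that these constants are sharp. For $\kappa>1$ our bound grows linearly in $\kappa$, and we do not know whether any growth is necessary.

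The policy does not come from simply writing $\rho$ in place of the expectation in the Clark–Scarf recursion. Theorem 2 shows that this can lose a factor arbitrarily close to $N/2$ with $N$ stages. That recursion lets the worst-case distribution differ from one part of the lead time to the next, whereas over a long horizon each period belongs in turn to every part. We therefore remove the cost of large one-period demands from all stages and evaluate it once, jointly. A stockout that is not paid for in this way requires two unlikely events, each with probability about the square root of the stockout probability. We construct one demand process that produces such events unpredictably on all time scales at once, so that every policy must pay for them.

Section 2 treats the serial problem. Section 3 treats assembly systems, parallel locations and setup costs.

## 2 The serial problem

### 2.1 The models

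There are $N$ stages. Stage 1 faces the demands $D_1,D_2,\dots$, and unmet demand is backordered. Stage $i$ is supplied by stage $i+1$, and stage $N$ by an outside supplier with unlimited stock. A shipment to stage $i$ takes an integer number $L_i\ge0$ of periods. Holding a unit at stage $i$ costs $h_i$ per period, where $h_1>\dots>h_N>h_{N+1}:=0$. A backorder costs $b>0$ per period. Put

$$e_i:=h_i-h_{i+1},\qquad B:=b+h_1,\qquad \kappa:=h_1/b,$$

$$n_0:=0,\qquad n_i:=1+L_1+\dots+L_i,\qquad \ell_i:=n_i-n_{i-1},\qquad n:=n_N.$$

Let $z_i(t)$ be the total quantity sent to stage $i$ up to and including period $t$. A *policy* $z$ specifies each $z_i(t)$ as a measurable function of $D_1,\dots,D_{t-1}$. It must be nondecreasing in $t$, vanish for $t\le0$, and satisfy $z_i(t)\le z_{i+1}(t-L_{i+1})$ for $i<N$. Define

$$x_i(t):=z_i(t-n_i+1)-(D_1+\dots+D_t).$$

Then $x_1(t)$ is the net inventory of stage 1 at the end of period $t$. For $i\ge2$, the difference $x_i(t)-x_{i-1}(t)\ge0$ is the stock held at stage $i$ in period $t-n_{i-1}+1$. Omitting the argument $t$, we assign to period $t$ the cost

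$$C_t:=h_1[x_1]_++b[-x_1]_++\sum_{i\ge2}h_i(x_i-x_{i-1})=\sum_i e_ix_i+B[-x_1]_+. \tag{2.1}$$

This books each holding charge at most $n$ periods late. The charges are nonnegative, so long-run averages are unaffected.

Call a law $P$ of the demand process *admissible* if, for every $t$, the conditional distribution of $D_t$ given the earlier demands belongs to $\mathcal A$ almost surely. The set $\mathcal A$ is closed under mixtures, so it suffices to check this given any larger $\sigma$-field. Under an admissible law, the demands after a bounded stopping time again have an admissible law, both conditionally on the past and unconditionally.

For a Lipschitz function $\phi$,

$$\sup_{P\text{ admissible}}\mathbb E_P[\phi(D_1,\dots,D_m)]=\rho\big[\rho[\cdots\rho[\phi(D_1,\dots,D_m)]\cdots]\big], \tag{2.2}$$

where the innermost $\rho$ acts on $D_m$ and the outermost on $D_1$ (cf. [14, 21]). Conditioning gives one inequality, and a measurable choice of maximizers in (1.1) gives the other. In min-max form, the long-run version of the nested criterion of [1] is therefore

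$$R(z):=\limsup_{T\to\infty}\frac1T\sup_{P\text{ admissible}}\mathbb E_P\Big[\sum_{t=1}^TC_t\Big],\qquad R^*:=\inf_zR(z). \tag{2.3}$$

Let $\mu$ and $\bar\mu$ be the smallest and largest means of distributions in $\mathcal A$. Put $Y_t:=D_t-\mu$. Under any admissible law the partial sums of $Y_t$ form a submartingale.

When a period $t\ge n$ is fixed, $D^{[m]}$ and $Y^{[m]}$ denote the sums of $D_s$ and $Y_s$ over $t-m<s\le t$. We call the $\ell_i$ periods $t-n_i<s\le t-n_{i-1}$ *segment $i$* and denote this set by $\mathcal I_i$.

The *echelon position* of stage $i$ in period $t$ is $z_i(t)-(D_1+\dots+D_{t-1})$. The *echelon basestock policy* with levels $S=(S_1,\dots,S_N)\ge0$ raises this position as close to $S_i$ as the stock at stage $i+1$ permits. We write $R(S)$ for its cost. For $t\ge n$ it gives

$$x_i(t)=\min_{j\ge i}\big(S_j-D^{[n_j]}\big). \tag{2.4}$$

### 2.2 Near-optimal policy structure

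Let $g=(g_1,\dots,g_N)$ be Lipschitz functions of the one-period demand, which we call *transfers*. Define

$$(\mathcal T_if)(y):=\rho\big[f(y-D)-h_iD-g_i(D)\big].$$

Starting from $V_0(y):=B[-y]_+$, compute for $i=1,\dots,N$

$$\Lambda_i(y):=e_iy+(\mathcal T_i^{\ell_i}V_{i-1})(y),\qquad S_i\in\arg\min\Lambda_i,\qquad V_i(y):=\Lambda_i(\min\{y,S_i\}), \tag{2.5}$$

where $\mathcal T_i^{\ell_i}$ is the $\ell_i$-fold iterate. Set

$$U(g):=\Lambda_N(S_N)+\rho\Big[\sum_i\ell_ig_i(D)\Big]. \tag{2.6}$$

As in [1, Theorem 3], convexity and monotonicity of $\rho$ imply that $\mathcal T_i$ preserves convexity. By induction, $\Lambda_i$ is convex and Lipschitz, has slope $-(b+h_{i+1})$ on $(-\infty,0]$, and tends to $+\infty$ as $y\to+\infty$. Hence $S_i$ exists and is nonnegative, and $V_i(y)=\min_{y'\le y}\Lambda_i(y')$ is convex and nonincreasing.

If $\rho$ is an expectation, the transfers only add constants. Then (2.5) is the classical recursion, whose levels are optimal [6, 11].

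We obtain our transfers from a one-period problem. With $Y:=D-\mu$, let $u$ attain

$$J:=\min_{0\le u_1\le\dots\le u_N}\Big\{\sum_ie_iu_i+\rho\Big[\sum_i\ell_i\big(B[Y-u_i]_+-h_iY\big)\Big]\Big\}, \tag{2.7}$$

and put

$$\bar g_i(D):=B[Y-u_i]_+-h_iY. \tag{2.8}$$

In effect, each period of segment $i$ is insured against demand above $\mu+u_i$, and all the contracts are priced together. The computation consists of the convex problem (2.7) and $n$ dynamic programming steps in one state variable.

**Theorem 1** *Consider any system as in Section 2.1, with $\mathcal A$ convex, weakly compact and uniformly integrable. Let $S$ be the levels given by (2.5) with the transfers (2.8). Then*

$$R^*\le R(S)\le U(\bar g)\le c(\kappa)\,R^*,$$

*where $c(\kappa)$ depends only on $\kappa=h_1/b$. Moreover:*

(i) *$c(\kappa)\le95\max\{1,\kappa\}$ for all $\kappa$;*

(ii) *$c(\kappa)\le32$ for $\kappa\le1/10$, and $c(\kappa)\le16$ for $\kappa\le1/100$;*

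(iii) *$c(\kappa)\le4+O(\kappa^{1/4})$ as $\kappa\to0$.*

The proof is completed in Section 2.4. We first identify what the recursion computes. For $t\ge n$ let

$$G_t:=\sum_i\sum_{s\in\mathcal I_i}g_i(D_s).$$

For levels $S'\ge0$, let $\Phi(S',g)$ be the supremum of $\mathbb E_P[C_n-G_n]$ over admissible $P$ when the basestock policy $S'$ is used.

**Lemma 1** *For any transfers $g$, the levels $S$ in (2.5) satisfy $\Lambda_N(S_N)=\Phi(S,g)\le\Phi(S',g)$ for all $S'\ge0$, and $R(S)\le U(g)$.*

**Proof.** Use the levels $S'$ and fix $t\ge n$. Let $\Delta_i$ be the total demand in segment $i$, and let $y_i:=x_i(t)+D^{[n_i]}$. By (2.4), $y_N=S'_N$ and $y_{i-1}=\min\{S'_{i-1},y_i-\Delta_i\}$. By (2.1),

$$C_t-G_t=\sum_i\Big(e_iy_i-\sum_{s\in\mathcal I_i}\big(h_iD_s+g_i(D_s)\big)\Big)+V_0(y_1-\Delta_1).$$

Evaluating this by (2.2), from the last period backwards, is exactly the recursion (2.5) with $S'_i$ in place of $S_i$. We have $\Lambda_i(\min\{y,S_i\})\le\Lambda_i(\min\{y,S'_i\})$ for all $y$, and each $\mathcal T_i$ is monotone. The first assertion follows by induction.

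The same evaluation shows that, whenever the stages $i<N$ use the levels $S_i$,

$$\mathbb E_P[C_t-G_t\mid D_1,\dots,D_{t-n}]\le\Lambda_N(y_N) \tag{2.9}$$

for every admissible $P$. Also, $\sum_{t=n}^TG_t$ differs from $\sum_{s=1}^T\sum_i\ell_ig_i(D_s)$ by a bounded number of terms, each of uniformly bounded expectation. Summing (2.9) with $y_N=S_N$ gives $R(S)\le U(g)$. ■

### 2.3 An upper bound on the cost of the policy

For an integer $l\ge1$ and $\pi\in(0,1)$, define

$$v(l,\pi):=\sup\ \pi^{-1}\,\mathbb E_P[\xi\,(Y_1+\dots+Y_l)]. \tag{2.10}$$

The supremum is over admissible $P$ and functions $\xi$ of $D_1,\dots,D_l$ with $0\le\xi\le1$ and $\mathbb E_P\xi=\pi$. This is the worst-case conditional-value-at-risk of the sum, with tail probability $\pi$. It is finite. It is nondecreasing in $l$ by the submartingale property, and nonincreasing in $\pi$ by scaling $\xi$. Taking $\xi$ constant gives

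$$v(l,\pi)\ge l(\bar\mu-\mu)\ge0. \tag{2.11}$$

The next lemma adapts the stopping argument of Hoffmann-Jørgensen [12] to admissible laws.

**Lemma 2** *Let $v=v(l,\pi)$, $m\le2l$ and $u\ge0$. There is a function $Z\ge0$ of $D_1,\dots,D_m$ such that*

$$\Big[\sum_{s\le m}Y_s-3v-u\Big]_+\le\sum_{s\le m}[Y_s-u]_++Z,$$

*and $\mathbb E_PZ\le3\pi^2v/(1-\pi)$ for every admissible $P$.*

**Proof.** Write $W_j:=Y_1+\dots+Y_j$. We first show that every admissible law satisfies

$$P\Big(\max_{j\le l}W_j>v\Big)\le\pi,\qquad \mathbb E[W_j-v]_+\le\frac{\pi v}{1-\pi}\quad(0\le j\le l). \tag{2.12}$$

Let $A$ be the event in the first inequality, and let $\tau$ be the first passage time above $v$. If $P(A)>\pi$, then $\xi=\pi1_A/P(A)$ gives $\mathbb E[\xi W_l]\ge\mathbb E[\xi W_\tau]>\pi v$. This contradicts (2.10).

For the second inequality let $A'=\{W_j>v\}$, so that $P(A')\le\pi$. The function

$$\xi=(1-\pi)1_{A'}+\pi-(1-\pi)P(A')$$

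is feasible in (2.10). Since $\mathbb EW_j\ge0$,

$$\pi v\ge\mathbb E[\xi W_j]\ge(1-\pi)\mathbb E[1_{A'}W_j]\ge(1-\pi)\mathbb E[W_j-v]_+.$$

Now divide the $m$ periods into two consecutive parts, each of length at most $l$. Let $\tau$ be the first period at which the running sum of $Y$, counted from the start of the current part, exceeds $v$. When $\tau$ exists, let $W'$ be the sum over the periods after $\tau$ in the same part. Let $W''$ be the sum over the second part.

- If $\tau$ does not exist, then $W_m\le2v$. Take $Z=0$.
- If $\tau$ is in the first part, then $W_m\le v+Y_\tau+W'+W''$. Take $Z=[W'-v]_++[W''-v]_+$.
- If $\tau$ is in the second part, then $W_m\le2v+Y_\tau+W'$. Take $Z=[W'-v]_+$.

The required pathwise inequality holds in each case. By (2.12), each of the last two cases has probability at most $\pi$. Again by (2.12), each positive part in $Z$ has conditional expectation at most $\pi v/(1-\pi)$ given the demands up to $\tau$. ■

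We next group the stages by holding cost. The grouping and its parameters enter only the analysis, not the policy. Fix $r>1$ and $\alpha\in(0,1)$. For $k=1,2,\dots$, let $i_k$ be the largest $i$ with $h_i>h_1r^{-2k}$, and put

$$m_k:=n_{i_k},\quad l_k:=\lceil m_k/2\rceil,\quad \pi_k:=\alpha r^{1-k},\quad v_k:=v(l_k,\pi_k),\quad p_k:=h_1(1-r^{-2})r^{2-2k}.$$

The sequences $i_k$, $l_k$ and $v_k$ are nondecreasing. Let $k_i$ be the smallest $k$ with $i_k\ge i$. Equivalently, $h_1r^{-2k_i}<h_i\le h_1r^{2-2k_i}$. Since $\sum_{j\ge k}p_j=h_1r^{2-2k}$, we have

$$\sum_{i:\,k_i\ge k}e_i\le\sum_{j\ge k}p_j,\qquad \sum_{k:\,i_k\ge i}p_k\le r^2h_i. \tag{2.13}$$

Finally, let

$$v_*:=\sum_{k\ge1}r^{2-2k}v_k.$$

Lemma 6 will show in particular that $v_*$ is finite.

**Lemma 3** *We have*

$$U(\bar g)\le r^2J+\Big(3h_1(1-r^{-2})+\frac{3B\alpha^2}{1-\alpha}\Big)v_*.$$

**Proof.** Let $\sigma_k:=3v_k+u_{i_k}$, a nonnegative nondecreasing sequence. Consider the levels $S'_i:=\mu m_{k_i}+\sigma_{k_i}$ and the period $t=n$. If $k=k_i$, then stages $i$ and $i_k$ have the same level, and $n_i\le m_k$. Demand is nonnegative, so (2.4) gives

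$$x_i\le\sigma_{k_i}-Y^{[m_{k_i}]},\qquad -x_1\le\sup_k\big(Y^{[m_k]}-\sigma_k\big).$$

Apply Lemma 2 to the last $m_k$ periods, with $v=v_k$ and $u=u_{i_k}$, and call the resulting function $Z_k$. These periods form the segments $i\le i_k$, for which $u_i\le u_{i_k}$. Hence

$$[-x_1]_+\le\sum_i\sum_{s\in\mathcal I_i}[Y_s-u_i]_++\sum_kZ_k.$$

For the transfers $\bar g$,

$$G_n=B\sum_i\sum_{s\in\mathcal I_i}[Y_s-u_i]_+-\sum_ie_iY^{[n_i]}.$$

The double sums cancel in $C_n-G_n$. Since $\mathbb EY^{[m_{k_i}]}\ge\mathbb EY^{[n_i]}$, we obtain

$$\Phi(S',\bar g)\le\sum_ie_i\sigma_{k_i}+\frac{3B\alpha^2}{1-\alpha}v_*.$$

Summation by parts, using the two inequalities in (2.13) in turn, gives

$$\sum_ie_i\sigma_{k_i}\le\sum_kp_k\sigma_k\le3h_1(1-r^{-2})v_*+r^2\sum_ie_iu_i.$$

A distribution in $\mathcal A$ with mean $\mu$ shows that $\rho[\sum_i\ell_i\bar g_i(D)]\ge0$. Therefore

$$r^2\sum_ie_iu_i+\rho\Big[\sum_i\ell_i\bar g_i(D)\Big]\le r^2J.$$

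The result now follows from (2.6) and Lemma 1. ■

### 2.4 Lower bounds on the optimal cost

It remains to bound $J$ and $v_*$ by multiples of $R^*$. Both bounds use multipliers for the nonanticipativity constraints, in the sense of Rockafellar and Wets [18]. The multipliers may depend on auxiliary randomness used to generate the demand.

**Lemma 4** *Fix $t\ge n$ and an admissible law. Let $a_1,\dots,a_N$ be bounded random variables such that, for every $i$,*

$$\sum_{j}a_j\le b,\qquad \sum_{j\ge i}a_j\ge-h_i,\qquad \mathbb E[a_i\mid D_1,\dots,D_{t-n_i}]=0. \tag{2.14}$$

*Then every policy satisfies $\mathbb EC_t\ge\sum_i\mathbb E[a_iY^{[n_i]}]$.*

**Proof.** We may assume $\mathbb EC_t<\infty$, in which case every $x_i$ is integrable. Put $\nu_i:=\sum_{j\ge i}a_j$. The first expression in (2.1) gives

$$C_t\ge-\nu_1x_1-\sum_{i\ge2}\nu_i(x_i-x_{i-1})=-\sum_ia_ix_i.$$

Now $-x_i$ equals $Y^{[n_i]}$ plus an integrable function of $D_1,\dots,D_{t-n_i}$. Take expectations. ■

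**Lemma 5** *We have $J\le(1+\kappa)R^*$.*

**Proof.** Write $\rho$ in (2.7) in the form (1.1). The objective is convex and uniformly coercive in $u$, and it is affine and continuous in $F$ on the compact convex set $\mathcal A$. By the minimax theorem it has a saddle point $(u,F)$. Let the demands be i.i.d. with distribution $F$.

The subgradients of $\mathbb E[Y-u_i]_+$ with respect to $u_i$ are the numbers $-q_i$, where $q_i=\mathbb E\xi_i(Y)$ and $1_{\{y>u_i\}}\le\xi_i(y)\le1_{\{y\ge u_i\}}$. Optimality of $u$ over the cone $0\le u_1\le\dots\le u_N$ yields such functions $\xi_i$ with

$$B\sum_{j\ge i}\ell_jq_j\le h_i\ \text{ for all }i,\qquad \sum_i(e_i-B\ell_iq_i)u_i=0. \tag{2.15}$$

Since $[Y-u_i]_+=\xi_i(Y)(Y-u_i)$, it follows that

$$J=B\sum_i\ell_i\mathbb E[\xi_i(Y)Y]-\sum_i\ell_ih_i\,\mathbb EY\le B\sum_i\ell_i\operatorname{Cov}(\xi_i(Y),Y). \tag{2.16}$$

The inequality uses $\mathbb EY\ge0$ and $B\sum_i\ell_iq_i\le h_1\le\sum_i\ell_ih_i$. The covariances are nonnegative because each $\xi_i$ is nondecreasing.

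Fix $t\ge n$. By (2.15), $q_j<1$ whenever segment $j$ is nonempty. Define

$$M_i:=b\prod_{j\ge i}\prod_{s\in\mathcal I_j}\frac{1-\xi_j(Y_s)}{1-q_j},\qquad M_{N+1}:=b,\qquad a_i:=M_{i+1}-M_i.$$

Then $\sum_{j\ge i}a_j=b-M_i$. By (2.15) and $b+h_i\le B$,

$$0\le M_i\le\frac{b}{1-h_i/B}\le b+h_i.$$

The factors in $M_i$ are independent with mean one, and $M_{i+1}$ depends only on $D_1,\dots,D_{t-n_i}$. Thus (2.14) holds.

By independence, $\mathbb E[a_iY_s]=b\operatorname{Cov}(\xi_i(Y),Y)/(1-q_i)$ for $s\in\mathcal I_i$, and $\mathbb E[a_iY_s]=0$ for later $s$. Lemma 4 and (2.16) give $\mathbb EC_t\ge bJ/B$ for every policy and every $t\ge n$. ■

For the second bound choose $\beta\in(0,1/2]$ such that

$$\alpha\beta\le\kappa\,\frac{r^2-1}{r^4},\qquad \Gamma:=(1-\beta)\Big(1-\frac{(2+\alpha/r)\beta}{r-1}\Big)>0. \tag{2.17}$$

**Lemma 6** *We have $R^*\ge b\alpha\beta\,\Gamma v_*$.*

**Proof.** Fix a finite number of levels $k=1,\dots,\bar k$, and put $\theta_k:=\beta r^{1-k}$. Let $(P_k,\xi_k)$ attain the supremum (2.10) defining $v_k$. If it is not attained, use nearly optimal pairs and pass to the limit in the estimates below.

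*The demand process.* For each level $k$, cut the periods $1,2,\dots$ into consecutive blocks of length $l_k$. Mark each block with probability $\theta_k$, and attach to it a path of $l_k$ demands drawn from $P_k$. Also draw a background i.i.d. sequence from a distribution in $\mathcal A$ with mean $\mu$. All marks, all paths and the background are independent.

The demand $D_s$ is read from the marked block of highest level that contains $s$. If there is no such block, it is read from the background. Given all marks and all values drawn for earlier periods, the distribution of $D_s$ lies in $\mathcal A$. Hence this law is admissible.

*The multipliers.* Fix $t\ge n$. Since $m_k\ge2l_k-1$, the last $m_k$ periods contain a whole block of level $k$. Choose one and call it $I_k$. Let $\zeta_k$ be the value of $\xi_k$ on the path attached to $I_k$ if this block is marked, and zero otherwise. Then $\mathbb E\zeta_k=\theta_k\pi_k$. Define

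$$\chi_k:=1_{\{\text{no marked block of higher level meets }I_k\}}\prod_{j>k}(1-\zeta_j),\qquad a_i:=b\sum_{k:\,i_k=i}\chi_k(\zeta_k-\theta_k\pi_k).$$

We check (2.14). First,

$$\sum_ia_i\le b\sum_k\zeta_k\prod_{j>k}(1-\zeta_j)\le b.$$

Second, (2.17) gives $b\theta_k\pi_k\le r^{-2}p_k$. By (2.13),

$$\sum_{j\ge i}a_j\ge-r^{-2}\sum_{k:\,i_k\ge i}p_k\ge-h_i.$$

Third, the mark and path of $I_k$ affect neither $\chi_k$ nor any demand outside $I_k$. So $\zeta_k$ is independent of these variables taken together. This gives the conditional mean condition. It also shows that only the periods in $I_k$ contribute to $\mathbb E[\chi_k(\zeta_k-\theta_k\pi_k)Y^{[m_k]}]$.

*The value of the bound.* Let $W^{(k)}$ be the sum of $Y$ over $I_k$ in the process built from the background and the levels $1,\dots,k$ alone. It equals the actual sum when $\chi_k>0$, and $(\zeta_k,W^{(k)})$ is independent of $\chi_k$. Since $\mathbb E[\zeta_kW^{(k)}]=\theta_k\pi_kv_k$, Lemma 4 gives

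$$\mathbb EC_t\ge b\sum_k\theta_k\pi_k\big(v_k-\mathbb EW^{(k)}\big)\,\mathbb E\chi_k. \tag{2.18}$$

Put $\Theta_k:=\theta_1+\dots+\theta_k$ and $\Theta:=\beta r/(r-1)$, so that $\beta\le\Theta_k\le\Theta$. A given period lies in a marked block of level at most $k$ with probability at most $\Theta_k$. By (2.11),

$$\mathbb EW^{(k)}\le\Theta_kl_k(\bar\mu-\mu)\le\Theta_kv_k.$$

The block $I_k$ meets at most two blocks of each higher level, so

$$\mathbb E\chi_k\ge1-\sum_{j>k}\theta_j(2+\pi_j)\ge1-(2+\alpha/r)(\Theta-\Theta_k).$$

Consider the function $x\mapsto(1-x)\big(1-(2+\alpha/r)(\Theta-x)\big)$. It equals $\Gamma$ at $x=\beta$. At $x=\Theta$ it equals $1-\Theta$, which is at least $\Gamma$ because $\beta\le1/2$. Both factors are therefore positive on $[\beta,\Theta]$, and by concavity their product is at least $\Gamma$ there.

Thus (2.18) gives $\mathbb EC_t\ge b\alpha\beta\Gamma\sum_{k\le\bar k}r^{2-2k}v_k$ for every policy and every $t\ge n$. The same bound holds for $R^*$. Let $\bar k\to\infty$. ■

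**Proof of Theorem 1.** By Lemmas 1, 3, 5 and 6, the stated inequalities hold with $c(\kappa)$ equal to the infimum of

$$r^2(1+\kappa)+\frac{3\kappa(1-r^{-2})+3(1+\kappa)\alpha^2/(1-\alpha)}{\alpha\beta\,\Gamma} \tag{2.19}$$

over $r>1$, $\alpha\in(0,1)$ and $\beta\in(0,1/2]$ satisfying (2.17). Table 1 lists three feasible choices.

Table 1: Parameters and resulting factors

| $\kappa$ | $r$ | $\alpha$ | $\beta$ | (2.19) is less than |
|---|---|---|---|---|
| 1 | 3 | 1/3 | 8/27 | 94.8 |
| 1/10 | 2 | 3/16 | 1/10 | 32 |
| 1/100 | 3/2 | 1/20 | 0.049 | 15.5 |

For $\kappa$ below a tabulated value $\kappa_0$, multiply $\alpha$ and $\beta$ by $\sqrt{\kappa/\kappa_0}$. This preserves (2.17) and does not increase (2.19). For $\kappa>1$ the first row remains feasible, and (2.19) is then affine in $\kappa$ with positive coefficients. This proves (i) and (ii).

For (iii), let $\varepsilon=\kappa^{1/4}$, $r=1+\varepsilon$ and $\alpha=\varepsilon^3$. Choose $\beta$ to give equality in the first condition of (2.17). Then $\beta=2\varepsilon^2(1+O(\varepsilon))$ and $\Gamma=1-O(\varepsilon)$, so (2.19) equals $4+O(\varepsilon)$. ■

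### 2.5 Illustrations

We first note that the factor in Theorem 1 cannot be 1 in general. Take $N=L_1=1$ and $h_1=b=1$, and let $\mathcal A$ contain all distributions on $\{1,2\}$. The two constant demand sequences show that $R(S)\ge\max\{|S-2|,|S-4|\}\ge1$.

Put $\delta_t:=2D_t-3$ and $\delta_0:=1$. It is feasible to raise the position in period $t$ to $3+\delta_{t-1}/4$, and this gives

$$C_{t+1}=\tfrac12\big|\delta_t+\delta_{t+1}-\tfrac12\delta_{t-1}\big|\le\tfrac34+\tfrac14(\delta_t\delta_{t+1}-\delta_{t-1}\delta_t).$$

The last term telescopes, so $R^*\le3/4$.

The next result shows that the transfers cannot be omitted, even when $\kappa$ is small.

**Theorem 2** *For every $N$ there is a sequence of $N$-stage systems with $\kappa\to0$ along which $R^*\le2+o(1)$, while the levels given by (2.5) with $g=0$ satisfy $R(S)\ge N-o(1)$.*

**Proof.** Let $\varepsilon\to0$ with $1/\varepsilon$ an integer. Take $b=1$, $h_k=\varepsilon^{3k}$, $n_k=\varepsilon^{-k}$ and $d_k:=1/h_k$ for $k=1,\dots,N$. Under $F_k$, demand is $d_k$ with probability $2h_k/n_k$ and is zero otherwise. Let $\mathcal A$ be the convex hull of $F_1,\dots,F_N$ and the point mass at zero.

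Write $D^{[n_k]}=X_k+d_kM_k+X'_k$. Here $X_k$ sums the demands smaller than $d_k$, $M_k$ counts those equal to $d_k$, and $X'_k$ sums the larger ones. Under any admissible law,

$$\mathbb EX'_k\le2\varepsilon,\qquad \mathbb EX_k^2\le6\varepsilon^2d_k,\qquad d_k\,\mathbb E[M_k-1]_+\le d_k\,\mathbb E\binom{M_k}{2}\le2h_k.$$

In particular, $\mathbb E[X_k-\varepsilon d_k]_+\le\mathbb EX_k^2/(4\varepsilon d_k)\le2\varepsilon$. For the levels $S'_k=(a+\varepsilon)d_k$, with $a\in\{0,1\}$, it follows from (2.1) and (2.4) that

$$\mathbb EC_t\le aN+B\sum_kd_k\,\mathbb E[M_k-a]_++o(1),$$

uniformly in $t\ge n$ and in the admissible law.

For $a=0$, average over $t$. Each demand equal to $d_k$ is counted at most $n_k$ times, and $\sum_kn_kd_k\,\mathbb P_F(D=d_k)\le2$ for all $F\in\mathcal A$. Hence $R^*\le2+o(1)$. For $a=1$, Lemma 1 gives $\Phi(S,0)\le N+o(1)$.

Replacing $S_k$ by $\min_{j\ge k}S_j$ does not change (2.4), so we may assume that $S$ is nondecreasing. Put $\omega_k:=h_kS_k$. At $t=n$, let the demands be independent, with distribution $F_k$ in segment $k$.

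With probability $1-o(1)$ all demands vanish, and the cost is $\sum_ke_kS_k$. With probability $(2-o(1))h_k$, segment $k$ is the only segment with positive demand, and the cost is at least $[d_k-S_k]_+$. These events are disjoint, so

$$\Phi(S,0)\ge(1-o(1))\sum_k\big(\omega_k+2[1-\omega_k]_+\big)=(1-o(1))\sum_k\big(1+|1-\omega_k|\big).$$

Thus $\omega_k\to1$ for every $k$. The zero demand sequence now gives $R(S)\ge\sum_ke_kS_k=N-o(1)$. ■

## 3 Related multi-echelon problems

### 3.1 The assembly problem

Suppose the stages form a tree. Item 1 is the finished good, and one unit of each item $i\ge2$ is used in one unit of a unique successor. Item $i$ has lead time $L_i$ and echelon holding cost $e_i>0$. Holding one unit of an item costs the sum of $e_j$ over that item and all its components.

Let $n_i$ be one plus the total lead time on the path from $i$ to the finished good, both ends included. Number the items so that $n_i$ is nondecreasing and each item comes after its successor. The *associated serial system* has the same $n_i$, $e_i$ and $b$.

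**Corollary 1.1** *For an assembly system under criterion (2.3), the policy of Theorem 1 for the associated serial system yields a feasible policy within the factor $c(\kappa)$ of optimal, where $\kappa=\sum_ie_i/b$.*

**Proof.** Rosling's reduction [19] holds path by path. Define $x_i(t)$ as before. The cost is again the second expression in (2.1), and the stock constraints say that $x_i$ is at least the corresponding variable of its successor. Every serial policy satisfies $x_1\le\dots\le x_N$, so it is feasible for the assembly system at the same cost.

Conversely, given an assembly policy, replace $x_i(t)$ by $\min_{j\ge i}x_j(t)$. The corresponding cumulative shipments are nondecreasing and depend only on $D_1,\dots,D_{t-n_i}$. This defines a serial policy with the same $x_1$ and no greater cost. The two optimal values therefore coincide. ■

### 3.2 The problem with parallel locations

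In Lemma 6 the blocks of all levels fit into one demand process because all stages face the same penalty, while their holding costs decrease. With separate penalties the conclusion of Theorem 1 fails. The proof uses the variance decomposition known from selective prediction [10, 17].

**Theorem 3** *Let $M$ locations, each with its own unlimited supply, face the same demand sequence, and let $\mathcal A$ contain all distributions on $\{1,2\}$. Location $k$ has lead time $2^k-1$, and its holding and backorder costs both equal $2^{-k}$. Under criterion (2.3) for the total cost, every choice of basestock levels costs at least $\sqrt M/2$ times the optimum.*

**Proof.** Under a basestock policy, the long-run costs of each location for the constant demands 1 and 2 add up to at least 1. So the worst-case total is at least $M/2$.

Now set $D_s=1$ for $s\le0$, and let location $k$ raise its position to the sum of the last $2^k$ demands. After the first period its orders are $2D_t-D_{t-2^k}\ge0$, so this is feasible. Let $A_k(t)$ be the average of $D_s-3/2$ over the $2^k$ periods starting at $t$. The cost of location $k$ in period $t+2^k-1$ is $|A_k(t)-A_k(t-2^k)|$, whose square is

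$$2A_k(t)^2+2A_k(t-2^k)^2-4A_{k+1}(t-2^k)^2.$$

Summed over $t\le T$ and $k\le M$, these squares telescope to at most $4\sum_{t\le T}A_1(t)^2+O(1)\le T+O(1)$. By the Cauchy–Schwarz inequality the long-run cost is at most $\sqrt M$. ■

### 3.3 The serial problem with setup cost

We return to the serial system. As in [9], suppose that each order from the outside supplier also costs $K>0$. Let $R_K^*$ be the optimal value of (2.3) with these charges included. Assume $\bar\mu>0$, and let $Q>0$ be the unique solution of

$$h_NQ=K\rho[\min\{D/Q,1\}]. \tag{3.1}$$

**Theorem 4** *Suppose $b\ge h_N$, and let $S$ be the levels of Theorem 1. Let the stages $i<N$ use the levels $S_i$. Let stage $N$ raise its echelon position to $S_N+Q$ whenever that position is at most $S_N$. This policy costs at most $(c(\kappa)+4)R_K^*$. If shipments also carry nonnegative unit costs, the same policy is within the factor $c(\kappa)+5$ of optimal.*

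**Proof.** After ordering, the position of stage $N$ lies in $[S_N,S_N+Q]$. Since $V_{N-1}$ is nonincreasing, $\Lambda_N$ has slope at most $e_N=h_N$. By (2.9), the holding and backorder cost is at most $U(\bar g)+h_NQ$.

Between consecutive orders the terms $\min\{D_t/Q,1\}$ add up to at least 1. By (3.1), the setup cost per period is at most $h_NQ$. The total is therefore at most $c(\kappa)R^*+2h_NQ$. Since $R^*\le R_K^*$, it suffices to prove $R_K^*\ge h_NQ/2$.

We use a bounded potential, as is usual for $(s,S)$ lower bounds (cf. [13, 24]). Let demand be i.i.d. with a distribution attaining the maximum in (3.1). For any policy, let $w_t$ be the echelon position of stage $N$ in period $t$, minus $n\,\mathbb ED$. Since $b\ge h_N$, (2.1) gives $C_t\ge h_N|x_N(t)|$. By Jensen's inequality, $\mathbb EC_{t+n-1}\ge h_N\mathbb E|w_t|$.

Let $\varphi$ equal $K$ on $(-\infty,-3Q/2]$, vanish on $[Q/2,\infty)$, and be linear in between. For every $w$,

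$$h_N|w|+\mathbb E\varphi(w-D)-\varphi(w)\ge h_NQ/2. \tag{3.2}$$

For $|w|\ge Q/2$ this holds because $\varphi$ is nonincreasing. For $|w|<Q/2$ it follows from (3.1) and the inequality $\varphi(w-D)-\varphi(w)\ge(K/2)\min\{D/Q,1\}$.

The difference $\varphi(w_t-D_t)-\varphi(w_{t+1})$ is at most $K$, and it is zero unless an order is placed in period $t+1$. Summing (3.2) along the policy gives $R_K^*\ge h_NQ/2$.

Finally, let a unit sent to stage $i$ cost $c_i\ge0$. Under our policy, cumulative shipments exceed cumulative demand by a bounded amount, so the added cost is at most $\bar\mu\sum_ic_i$. Under any policy, $z_i(T)\ge D_1+\dots+D_T-[-x_1(T)]_+$. If demand is i.i.d. with mean $\bar\mu$ and the policy has finite long-run cost, its expected backlog is bounded along a subsequence of $T$. Hence the optimal value with unit costs is at least $\bar\mu\sum_ic_i$. It is also at least $R_K^*$, and the last assertion follows. ■
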